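# The cost of likelihood evaluation in GINARMA models of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GINARMA class of Bracher and Sobolová contains INGARCH models, whose likelihood is explicit, and INARMA models, whose likelihood they compute by a forward algorithm at order (1, 1). We determine the worst-case cost of likelihood evaluation as the orders $p,q$ grow. We consider models with independent generation times and no compounding step, whose offspring and import laws are efficiently computable and give positive probability to 0 and 1. For every offspring law except the Poisson, exact evaluation is #P-hard, even for binary series. Under the exponential time hypothesis, the forward algorithm is optimal up to constants in the exponent: the cost is exponential in $p$ if $q=0$, and in general it is a power of the input length with exponent proportional to $p+q$. Randomized approximation, in contrast, takes polynomial time whenever both laws are log-concave. If the offspring generating function has a finite radius of convergence, this condition is also necessary unless NP = RP.

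## 1 Introduction

Likelihood inference is easy for some count time series models and laborious for others. The GINARMA class of Bracher and Sobolová [4] makes it possible to ask why, as it describes INGARCH models [15] and the INAR($p$) model of Alzaid and Al-Osh [2] by a single mechanism. Cases cause offspring, which wait in a hidden exposed pool before being counted. Poisson offspring give INGARCH models, with an explicit likelihood at every order. Bernoulli offspring give INARMA models. For these, [4] provides a forward algorithm if $p=q=1$ and points to saddlepoint approximations [21] as a possibly faster route.

We show how far such methods can be taken. Our results concern models with independent generation times and no compounding, under the regularity conditions of Section 2.2. There are three main findings.

- Poisson offspring are the only ones that permit exact evaluation in polynomial time at all orders, unless all #P problems can be solved in polynomial time.
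- For all other offspring laws, the forward algorithm has the optimal exponent up to a constant, assuming the exponential time hypothesis. The exposed pool changes the nature of the cost. Without it, the order only affects a constant factor for binary series. With it, the order enters the exponent of the input length.
- Approximate evaluation is tractable if the offspring and import laws are log-concave. If the offspring generating function has a finite radius of convergence, one violation of log-concavity in either law makes it NP-hard.

Related sums have been studied without the time series structure. Negative binomial laws correspond to Dirichlet mixtures, for which Maennel [20] proved #P-hardness of exact evaluation. Sontag and Roy [23] treated approximation when the Dirichlet density is log-concave or its parameter is extremely small. General laws lead to Holant problems, for which exact dichotomies are known [6]. The algorithms for log-concave Holant problems [7, 8] would require $j!f_j$ to be log-concave, where $f_j$ are the offspring probabilities, and this excludes even the geometric law. The closest precedent for our bounds in $p$ and $q$ is the work of Curticapean and Marx [12] on perfect matchings in graphs of bounded width. None of these lower bounds applies directly here, since a univariate series has just one generation time distribution, shared by all cases.

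Section 2 fixes the setting. Sections 3 and 4 treat exact and approximate evaluation, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Preliminaries

### 2.1 Model definition

Let $f=(f_j)$ and $h=(h_j)$ be distributions on $\mathbb N_0$ with finite variances and generating functions $F$ and $H$.

**Definition 1.** We consider the GINARMA($p,q$) process of [4] without compounding,

$$X_t=\Big(1-\sum_{j=1}^q\beta_j\Big)\circ E_t+\varepsilon_t,\qquad E_t=\sum_{j=1}^q\beta_j\circ E_{t-j}+\sum_{i=1}^p\kappa_i\bullet X_{t-i},$$

with $\beta_j\ge 0$, $\sum_j\beta_j<1$ and $X_t=E_t=0$ for $t\le0$. Its independent ingredients are as follows.

1. Each case has an $f$-distributed number of offspring. Each of them independently enters the pool after $i$ steps with probability $\pi_i$, where $\pi_1+\dots+\pi_p=1$. Thus $\kappa_i=F'(1)\pi_i$.
2. Each member of $E_t$ moves to $E_{t+j}$ with probability $\beta_j$, and otherwise becomes a case at time $t$.
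3. The imports $\varepsilon_t$ are i.i.d. with generating function $H(az)/H(a)$, where $0<a\le1$.

The parameter $a$ regulates the import mean. For Poisson imports, and for negative binomial imports with fixed dispersion $\psi$, it changes nothing else. Bernoulli $f$ gives the INARMA($p,q$) model of [4], and Poisson $f$ and $h$ give the Poisson INGARCH($p,q$). The INAR($p$) model with independent thinnings [13] is not of this form.

The generation time distribution $(w_\ell)$ is given by

$$\sum_{\ell\ge1}w_\ell z^\ell=\frac{(1-\sum_j\beta_j)\sum_i\pi_iz^i}{1-\sum_j\beta_jz^j}.\tag{1}$$

For a series $x=(x_1,\dots,x_T)$, write $|x|=\sum_t x_t$ and $\mathcal L=\Pr(X_1=x_1,\dots,X_T=x_T)$. Square brackets denote extraction of a coefficient.

**Lemma 1.** With $e_s=\sum_{\ell>T-s}w_\ell$,

$$\mathcal L=[u_1^{x_1}\cdots u_T^{x_T}]\ \prod_{t=1}^T\frac{H(au_t)}{H(a)}\ \prod_{s=1}^T F\Big(e_s+\sum_{t=s+1}^Tw_{t-s}u_t\Big)^{x_s}.\tag{2}$$

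### 2.2 The computational problems

The laws $f$ and $h$ are fixed. We assume throughout that:

- $f_0,f_1,h_0,h_1>0$;
- at rational $y\in[0,1)$, the derivatives $F^{(j)}(y)$ and $H^{(j)}(y)$ can be approximated by rationals, with relative error $2^{-b}$, in time polynomial in $j$, $b$ and the length of $y$.

This covers non-degenerate binomial, Poisson, Hermite and negative binomial laws with rational parameters.

**Definition 2.** An *instance* consists of rational $\pi_1,\dots,\pi_p,\beta_1,\dots,\beta_q,a$ and a series $x$, with counts written in unary. Its length is denoted by $I$. *Exact evaluation* means returning $\mathcal L$ with relative error $2^{-b}$ for a given $b$, with running time measured in $I+b$. An *FPRAS* is a randomized algorithm that achieves relative error $\epsilon$ with probability at least $3/4$, in time polynomial in $I$ and $1/\epsilon$.

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. A non-negative sequence $(g_j)$ is *log-concave* if its support is an interval and $g_j^2\ge g_{j-1}g_{j+1}$ for all $j\ge1$.

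## 3 Exact evaluation

### 3.1 The forward algorithm at general orders

We first record the benchmark, a routine extension of the algorithm in [4].

**Proposition 1.** Exact evaluation is possible in time $C\cdot(I+b)^{O(1)}$, where

1. $C=1$ if $f$ is Poisson;
2. $C=(1+\max_t x_t)^{O(p)}$ if $q=0$;
3. $C=(1+|x|)^{O(p+q)}$ in general.

### 3.2 Matching lower bounds

**Proposition 2.** Suppose that $f$ is not a Poisson distribution. The following hold even if $a=1$ and all $x_t\in\{0,1\}$.

1. Exact evaluation is #P-hard, already for $q=0$.
2. Under ETH, exact evaluation for $q=0$ is impossible in time $2^{o(p)}(I+b)^{O(1)}$.
3. Under ETH, exact evaluation is impossible in time $g(p+q)\,(I+b)^{o(p+q)}$, for every computable function $g$.

**Remark 1.** The import law and the reproductive number $F'(1)$ stay fixed in Proposition 2, and the latter may be arbitrarily small. Only the data and the generation time distribution vary. In particular, all three statements hold for the Poisson INARMA model.

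**Remark 2.** The difference between parts 2 and 3 has an epidemic interpretation. If $q=0$, a binary series allows at most $p$ pending infections that will surface within the observation period. The pool, however, can store many infections for a long time. Our proof uses this storage as a set of counters whose number is proportional to $q$.

## 4 Approximate evaluation

### 4.1 Log-concave offspring and imports

**Proposition 3.** If $f$ and $h$ are log-concave, there is an FPRAS for $\mathcal L$, with $p$ and $q$ part of the input.

This applies to INARMA($p,q$) models with Poisson imports, or with negative binomial imports and $\psi\le1$. The algorithm is assembled from known results on permanents [18] and Lorentzian polynomials [3, 5]; see [10] for recent related uses of the latter. Its main role here is to make the next bound sharp.

### 4.2 Necessity of log-concavity

**Proposition 4.** Suppose that $F$ has a finite radius of convergence and that $f$ or $h$ is not log-concave. Then there are constants $c>0$ and $N$ such that approximating $\mathcal L$ within a factor $e^{c|x|}$ is NP-hard, even if $q=0$ and all $x_t\le N$.

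**Corollary 1.** Suppose that NP $\ne$ RP and that $F$ has a finite radius of convergence. Then an FPRAS exists if and only if both $f$ and $h$ are log-concave.

**Remark 3.** Geometric offspring, as used in negative binomial thinning [22], lie on the boundary. With Poisson imports they admit an FPRAS. Any amount of zero inflation in the offspring law gives $f_1^2<f_0f_2$ and makes approximation NP-hard. So do Hermite imports $A_1+2A_2$ with Poisson rates satisfying $\lambda_1^2<2\lambda_2$.

### 4.3 Negative binomial INARMA models

The condition on $F$ cannot simply be dropped, since Poisson offspring are tractable with any import law. Bernoulli offspring do not share this property.

**Proposition 5.** There are constants $\psi_0,c>0$ such that the following holds. If $f$ is Bernoulli and $h$ is negative binomial with dispersion $\psi\ge\psi_0$, then approximating $\mathcal L$ within a factor $e^{c|x|}$ is NP-hard, even if $q=0$ and all $x_t\le3$.

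## 5 Discussion

The contrast between INGARCH and INARMA likelihoods observed in [4] is intrinsic at high orders. Under standard complexity assumptions, no other offspring law in Definition 1 shares the computational advantage of the Poisson. In the settings of Propositions 4 and 5, no polynomial-time method, saddlepoint or otherwise, can guarantee a bounded relative error.

These are worst-case results. The hard instances have irregular generation time distributions, and those in Section 4 also have small import means. They do not show that fitting low-order models to typical surveillance data is difficult. Conversely, the FPRAS has a high polynomial degree and is not meant for practical use.

Two questions remain open. Our algorithms do not cover the compounding step of [4]. The classification of approximability is also incomplete when $F$ is entire and not Poisson, for example in the INARMA model with $1<\psi<\psi_0$.

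---

# Supplementary material

## A Details on Section 2

### A.1 The likelihood as a coefficient, Lemma 1

Consider an auxiliary system in which exactly $x_s$ cases reproduce at each time $s$, whatever happened before. Let $X'_t$ count the imports and the offspring that surface at time $t$. If both systems use the same random variables, induction on $t$ shows that $X=x$ exactly when $X'=x$. By independence, the product in (2) is the generating function of $(X_1',\dots,X_T')$. ∎

### A.2 Embedding a network in a time series

A *network* consists of *parents* $s$, *cells* $t$ with sizes $x_t\ge1$, and weights $A_{st}$. With $\tilde F=F/f_0$ and $\tilde H=H/h_0$, its value is

$$Z=\Big[\prod_t u_t^{x_t}\Big]\ \prod_t\tilde H(u_t)\ \prod_s\tilde F\Big(\sum_tA_{st}u_t\Big).\tag{S1}$$

We call a network *patterned*, with $J$ types and period $k$, if the following hold.

- Its nodes are distinct pairs $(\sigma,i)$ of a type $\sigma\in\{1,\dots,J\}$ and a position $i\in\{0,\dots,L\}$. Not all pairs need occur, and each type contains only parents or only cells.
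- The weight from parent $(\sigma,i)$ to cell $(\sigma',j)$ is
$$[z^{j-i}]\ \frac{B_{\sigma\sigma'}(z)}{1-\beta z^k},$$
where the $B_{\sigma\sigma'}$ are polynomials of degree at most $2k$.

Every network is patterned with one type per node, $L=0$, $k=1$ and $\beta=0$.

We will use *Sidon sets*, in which the sum of two elements determines the unordered pair. Equivalently, all non-zero differences are distinct. A Sidon set of $J$ positive integers of size $O(J^2)$ can be constructed in polynomial time [14].

**Lemma S1.** Consider a patterned network with non-negative rational coefficients and $0\le\beta\le1/2$. Let $a\in(0,1]$ be rational with $a\sum_{\sigma,\sigma'} B_{\sigma\sigma'}(1)\le1-\beta$, and let $l\in\mathbb N_0$. One can construct an instance with $p,q=O(J^2k)$, whose non-zero counts are the cell sizes and a 1 for each parent, such that

$$\mathcal L=\Big(\frac{h_0}{H(a)}\Big)^T(af_0)^{|x|}\Big(\frac{h_1}{h_0}\Big)^{\#\text{parents}}(Z+\Delta).$$

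If $\beta=0$, then $q=0$ and $\Delta=0$. In general $|\Delta|\le2^{K-l}$, where $K$ is polynomial in $k$, $L$ and the size of the network. The construction takes time polynomial in these quantities and $l$.

*Proof.* Number the parent types first. Choose a Sidon set of even numbers $0<o_1<\dots<o_J=O(J^2)$ and put $Q=2o_J$. The differences $o_{\sigma'}-o_\sigma$ with $\sigma\ne\sigma'$ are then distinct and non-zero modulo $Q$. Place node $(\sigma,i)$ at time $Qi+o_\sigma$, and set all other counts to zero.

If $\beta>0$, take $q=Qk$, $\beta_q=\beta$ and all other $\beta_j=0$. Set

$$\sum_i\pi_iz^i=\pi_1z+\frac a{1-\beta}\sum_{\sigma,\sigma'}z^{o_{\sigma'}-o_\sigma}B_{\sigma\sigma'}(z^Q),$$

where $\pi_1\ge0$ makes the total mass one. Let $T$ exceed the last occupied time by $p+ql$.

The term $\pi_1z$ produces only odd generation times, whereas all occupied times are even. By (1) and the choice of $Q$, for occupied times $s<t$ we thus have $w_{t-s}=aA_{st}$ if $s$ is a parent and $t$ a cell, and $w_{t-s}=0$ otherwise. In particular, parents must be imports.

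Suppose that $e_s=0$ at all occupied times, as is the case for $\beta=0$. In (2), set the variables of unoccupied times to zero and extract those of the parents. This gives the formula with $\Delta=0$.

In general $e_s\le2^{-l-1}$ at occupied times, and

$$0\le[y^j]F(e_s+y)-f_j\le\sum_{i\ge1}\binom{j+i}{j}e_s^i\le2^{j+2}e_s.$$

Only $j\le|x|$ matters. The expansion of (2) has at most exponentially many terms that can be non-zero. After normalization, each is a product of polynomially many factors of at most exponential size. These bounds do not depend on $l$, which gives the bound on $\Delta$. ∎

## B Proofs for Section 3

### B.1 Upper bounds, Proposition 1

For Poisson $f$, the product in (2) factorizes over the variables $u_t$. This proves part 1.

In general put $D=\max(p,q)$. Define linear forms by

$$V_t=\Big(1-\sum_j\beta_j\Big)u_t+\sum_j\beta_jV_{t+j},\qquad V_t=0\ \text{ for } t>T.$$

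The argument of $F$ in (2) is then $e_s+\sum_i\pi_iV_{s+i}$. Before step $t$, we store a polynomial in the formal variables $V_t,\dots,V_{t+D-1}$, initially 1. Step $t$ consists of three operations:

1. Substitute the recursion for $V_t$.
2. Multiply by $H(au_t)/H(a)$ and extract $[u_t^{x_t}]$.
3. Multiply by $F(e_t+\sum_i\pi_iV_{t+i})^{x_t}$. If $e_t=1$, this factor equals one and is omitted.

The final constant term is $\mathcal L$. Terms of total degree above $|x|$ can be discarded, which proves part 3. If $q=0$, then $V_t=u_t$, and each variable can be truncated at degree $\max_tx_t$. This proves part 2. All operations add or multiply non-negative numbers, so polynomial working precision suffices. ∎

### B.2 From likelihoods to permanents

We regard a matrix as a network, with rows as parents and columns as cells of size one. The proof below uses polynomial interpolation, a standard device in counting complexity (see [11]).

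**Lemma S2.** Suppose that $f$ is not Poisson. Consider square patterned matrices with $\beta\in\{0,1\}$, a bounded number of types, and integer polynomials $B_{\sigma\sigma'}$ with a bounded number of non-zero coefficients. Their permanents can be computed from exact evaluations with $a=1$, binary series and $p,q=O(k)$, where $q=0$ if $\beta=0$. The reduction takes time polynomial in $k$, $L$ and the length of the coefficients.

*Proof.* Since $f$ is not Poisson, there is an $r\ge2$ with

$$\log\tilde F(z)=c_1z+c_rz^r+O(z^{r+1}),\qquad c_r\ne0.$$

Hence

$$\Gamma(z):=\tilde F(z)^2\tilde F(-2z)=1+\gamma z^r+O(z^{r+1}),\qquad\gamma=(2+(-2)^r)c_r\ne0.$$

Let $A$ be an $n\times n$ matrix as in the lemma. Replace each row $s$ by three parents and $r-1$ new cells of size one, all at the position of $s$. Write $v_{s1},\dots,v_{s,r-1}$ for the variables of these cells, and put $Y_s=\sum_tA_{st}u_t$. The linear forms of the three parents are $1$, $1$ and $-2$ times

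$$v_{s1}+\dots+v_{s,r-1}+Y_s.$$

This signed network is still patterned with boundedly many types and coefficients. Indeed, a weight that acts only within one position corresponds to a multiple of $B(z)=1-\beta z^k$.

Let $Z_0$ be its value (S1) with the factors $\tilde H$ omitted. Extracting $v_{s1}\cdots v_{s,r-1}$ leaves the factor

$$\Gamma^{(r-1)}(Y_s)=r!\,\gamma Y_s+O(Y_s^2).$$

There are $n$ such factors, and we need a coefficient of total degree $n$. Only the linear terms can contribute, so

$$Z_0=(r!\,\gamma)^n\operatorname{per}A.$$

It remains to obtain $Z_0$ from valid instances. Treat the non-zero coefficients of the new polynomials $B_{\sigma\sigma'}$ as independent variables, and also $\beta$ unless it is zero. Then $Z$ is a polynomial of polynomially bounded degree in boundedly many variables. Each import lowers the degree in the $B$-coefficients by one. Thus $Z_0$ is the part of $Z$ whose degree in these coefficients equals the number of cells.

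Take an equally spaced rational grid of small non-negative values, on which Lemma S1 applies with $a=1$. Interpolate $Z$ from this grid, and evaluate $Z_0$ at the required integer point. These operations amplify absolute errors by at most $2^{\mathrm{poly}}$. Polynomial values of $l$ and $b$ therefore determine the integer $\operatorname{per}A$ by rounding. ∎

### B.3 The case $q=0$, Proposition 2, parts 1 and 2

Computing the permanent of an $n\times n$ zero-one matrix $M$ is #P-hard [24]. It is impossible in time $2^{o(n)}$ under the counting version of ETH [11], which ETH implies. We convert $M$ to a patterned bipartite graph with rows $R,R',R''$ and columns $C,C',C''$.

- For each $i$, take the path $R_{i1},C'_{i1},R_{i2},\dots,C'_{i,n-1},R_{in}$.
- For each $j$, take the path $C_{1j},R'_{1j},C_{2j},\dots,R'_{n-1,j},C_{nj}$.
- Whenever $M_{ij}=1$, add the path $R_{ij},C''_{ij},R''_{ij},C_{ij}$.

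In a perfect matching, each path of the first kind has exactly one $R_{ij}$ matched outside it, and this vertex determines the matching on the path. The same holds for the $C_{ij}$ on paths of the second kind. Paths of the third kind force $R_{ij}$ to be matched outside exactly when $C_{ij}$ is. The graph therefore has $\operatorname{per}M$ perfect matchings.

Give $C'_{ij}$ position $ni+j+1$, and every other vertex with indices $(i,j)$ position $ni+j$. Adjacency then depends only on the six types and on the difference of positions, which is $0$, $1$ or $n$ along edges. Lemma S2 applies with $k=n$ and $\beta=0$. It uses $p=O(n)$ and $q=0$, which proves both statements. ∎

### B.4 The exposed pool, Proposition 2, part 3

Let $G$ be a graph with $n$ vertices, partitioned into colour classes $W_1,\dots,W_k$, where $2\le k\le n$. Under ETH, no algorithm decides in time $g(k)n^{o(k)}$ whether $G$ has a clique with one vertex of each colour. This follows from the bound for $k$-cliques in [9] by taking $k$ copies of the vertex set.

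As is customary in such reductions, we label the vertices by a Sidon set, with labels $\ell(v)=O(n^2)$. It suffices to decide, for each of the polynomially many possible integers $S$, whether there is such a clique with label sum $S$.

**Step 1: words of operators are patterned permanents.** Consider polynomials in $U_1,\dots,U_k$, and call the exponent of $U_i$ *counter* $i$. We use the operators

$$U_j,\qquad\partial_i,\qquad S+U_j\partial_i\ \ (|i-j|=1),\qquad S-U_i\partial_i.$$

Take a word in these operators with equally many letters of the first two kinds, and apply it to the polynomial 1. The result is a number. We represent the $m$-th operator applied as follows.

- For $\partial_i$, create a column at position $km+i$.
- For $U_j$, create a row at position $km+j$, with weight series $z^k/(1-z^k)$.
- For $S\pm U_j\partial_i$, create a row and a column at position $km+i$. The row has weight series $S\pm z^{k+j-i}/(1-z^k)$.

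Thus a row is joined to all columns of counter $j$ from later operators. In the third case it is also joined to its own column, with weight $S$.

By the product rule, the value of the word is a sum over the following choices. Each operator $S\pm U_j\partial_i$ contributes either $S$ or $\pm U_j\partial_i$, and the derivatives are paired bijectively with earlier multiplications by the same variable. These choices are exactly the perfect matchings of the matrix, with the same weights. The value is therefore the permanent of a square patterned matrix with five types, period $k$ and $\beta=1$.

**Step 2: two operations on counters.** We work with homogeneous polynomials of degree $S$ with non-negative coefficients, and keep track of their supports.

The operator $(S+U_j\partial_i)^S$ maps a monomial to a positive combination of all monomials obtained by moving any number of units, possibly none, from counter $i$ to its neighbour $j$. We call this a *transfer*.

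For $0\le c\le S$, the operator

$$\partial_i^{S-c}\,(S-U_i\partial_i)^2\,U_i^{S-c}$$

multiplies a monomial whose counter $i$ equals $d$ by $(c-d)^2(d+S-c)!/d!$. This factor is zero for $d=c$ and positive otherwise. By composing such operators, we can *restrict* a counter to any given set of values.

**Step 3: testing for a clique.** Start with $U_1^S$ and transfer along $1\to2\to\dots\to k$. Then restrict each counter $i$ to $\ell(W_i)$. The support now represents all choices of one vertex per colour with label sum $S$.

If counters $i$ and $i+1$ hold the classes $W$ and $W'$, we exchange them as follows.

1. Transfer from $i$ to $i+1$, and restrict counter $i$ to $\{0\}$.
2. Restrict counter $i+1$ to the sums $\ell(u)+\ell(v)$ over edges $uv$ between $W$ and $W'$.
3. Transfer back. Restrict counter $i$ to $\ell(W')$ and counter $i+1$ to $\ell(W)$.

By the Sidon property, a choice survives exactly when its two vertices are adjacent, and the same two vertices then reappear in exchanged positions. Reversing the order of the counters by $\binom k2$ such exchanges tests every pair of colours.

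Finally, transfer along $1\to\dots\to k$ and apply $\partial_k^S$. The value of the whole word is positive exactly when the required clique exists.

The word has length $n^{O(1)}$, with an absolute exponent, and equally many letters of the first two kinds. Lemma S2 computes its value from polynomially many evaluations with $p+q=O(k)$ and $I+b=n^{O(1)}$. An algorithm as in part 3 would thus contradict ETH. ∎

## C Proofs for Section 4

### C.1 The approximation scheme, Proposition 3

For $n\in\mathbb N_0^k$, write $n!=\prod_i n_i!$, and let $\mathbf e_i$ be the unit vectors. A polynomial $\sum_{|n|=d}g(n)z^n/n!$ with $g\ge0$ is *Lorentzian* if its support is M-convex and each matrix

$$\big(g(m+\mathbf e_i+\mathbf e_j)\big)_{i,j},\qquad m\in\mathbb N_0^k,\ |m|=d-2,$$

has at most one positive eigenvalue. M-convexity is the basis exchange property for integer vectors, and we only need its invariance under translation. We use three published facts.

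- Products of non-negative linear forms are Lorentzian. The class is closed under limits, differentiation, setting a variable to zero, and polarization [5, Sections 2 and 3.1]. Polarization replaces $z_i^j$ by the average of all squarefree monomials of degree $j$ in a block of new variables.
- A multi-affine Lorentzian polynomial of degree $d$ defines weights on sets of size $d$. The chain that removes a uniform element and adds one with probability proportional to the resulting weight has spectral gap at least $1/d$ ([3, Theorem 1.1] with [5, Theorem 2.30]).
- The permanent of a non-negative matrix has an FPRAS [18].

**Step 1: a sum of permanents.** Assume $d=|x|\ge1$, as the other case is trivial. After dropping the factors with $e_s=1$, the product in (2) has $k\le T+d$ factors of the form

$$\sum_jc_i(j)\Big(\sum_tv_{it}u_t\Big)^j,\qquad v_{it}\ge0.$$

Each sequence $c_i$ is log-concave with $c_i(0)>0$. For imports this is clear. For cases, $c_i(j)=[y^j]F(e_s+y)$. The substitution $y\mapsto y+1$ preserves log-concavity of the coefficients of a polynomial [17], and the claim follows by scaling and truncation.

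Expanding gives

$$\mathcal L\prod_tx_t!=\sum_{|n|=d}g(n),\qquad g(n)=P(n)\prod_ic_i(n_i),\qquad P(n)=n!\,[z^n]\prod_t\Big(\sum_iv_{it}z_i\Big)^{x_t}.$$

Here $P(n)$ is the permanent of $(v_{it})$, with row $i$ repeated $n_i$ times and column $t$ repeated $x_t$ times.

**Step 2: $\sum_n g(n)z^n/n!$ is Lorentzian.** This is true with $P$ in place of $g$. Suppose first that all $c_i$ are positive, so that $g$ and $P$ have the same support. Up to a positive factor and a diagonal congruence, the matrix of $g$ at $m$ equals that of $P$ minus a diagonal matrix with entries

$$P(m+2\mathbf e_i)\Big(1-\frac{c_i(m_i)\,c_i(m_i+2)}{c_i(m_i+1)^2}\Big)\ge0.$$

It therefore has at most one positive eigenvalue. If $c_i$ has finite support, extend it geometrically and let the ratio tend to zero.

**Step 3: removing the factorials.** For an integer $J\ge1$, let

$$Q(z)=\sum_ng(n)\prod_i\frac{z_i^{n_i+J}}{(n_i+J)!}.$$

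This polynomial is Lorentzian as well. Its support is a translate of the previous one. If all $m_i\ge J$, its matrix at $m$ is one of the previous matrices. If some $m_i<J$, the matrix vanishes outside row and column $i$. Its quadratic form then vanishes on a hyperplane, so it has at most one positive eigenvalue.

For $|n|=d$, we have

$$1\le\frac{\prod_i(n_i+J)!}{(J!)^kJ^d}\le e^{d^2/J}.$$

With $J=\lceil4d^2/\epsilon\rceil$, it thus suffices to approximate $Q(1,\dots,1)$.

**Step 4: sampling and counting.** Polarize $Q$ using blocks of $d+J$ variables, which preserves its value at $(1,\dots,1)$. Each resulting weight is zero or an explicit multiple of some $g(n)$, and can be approximated by [18].

The supports of the $c_i$ are initial intervals. A maximum flow computation therefore either finds a set of positive weight or shows that $\mathcal L=0$. The total weight is at most $2^{\mathrm{poly}}$ times any positive weight, so the chain mixes in polynomially many steps. Using weights with relative error $\eta$ changes each step by $O(\eta)$ in total variation, and an inverse polynomial $\eta$ suffices.

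Conditioning on the presence or absence of an element preserves the Lorentzian property. We can hence apply the usual reduction from counting to sampling [19]. Fix each element in turn to its more frequent state in a sample, and estimate the probability of that state. Dividing the weight of the final set by the product of these estimates gives the total weight to the required accuracy. ∎

### C.2 Common setting for Propositions 4 and 5

Let $G$ be a cubic graph with $n$ vertices, and let $\mathrm{vc}(G)\ge n/2$ be the size of a smallest vertex cover. By the APX-hardness result of [1], there is a $\delta>0$ such that approximating $\mathrm{vc}(G)$ within an additive error $\delta n$ is NP-hard.

We will build networks with $|x|=O(n)$ and with weights from a fixed finite set of non-negative reals. The value $Z$ is a polynomial in the weights, with non-negative coefficients and degree at most $|x|$. Replacing the positive weights by close rationals thus changes $\log Z$ by an arbitrarily small multiple of $|x|$.

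Apply Lemma S1 with one type per node and $a=1/(1+\sum_{s,t} A_{st})$. An approximation of $\mathcal L$ within a factor $e^{c|x|}$, with $q=0$, then determines $\log Z$ within $2c|x|$.

### C.3 Necessity of log-concavity, Proposition 4

We construct a parent that has either almost no offspring or very many, and use its two states to encode a vertex. The use of coexisting phases in reductions is well established; see for example [16].

Write $\tilde f_j=f_j/f_0$ and $\tilde h_j=h_j/h_0$. Expanding (S1) according to the number of offspring that each parent has in each cell gives

$$Z=\mathcal E\Big[\prod_t\varphi_t\Big(\sum_sA_{st}z_s\Big)\Big],\qquad\varphi_t(y)=\sum_{j=0}^{x_t}\tilde h_{x_t-j}\frac{y^j}{j!},\tag{S2}$$

where the linear functional $\mathcal E$ maps $\prod_sz_s^{j_s}$ to $\prod_sj_s!\,\tilde f_{j_s}$.

**Step 1: a factor that is not log-concave.** We claim that one cell, with at most one auxiliary parent, can contribute to (S2) a constant multiple of a polynomial $\varphi(y)$ with non-negative coefficients such that

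$$\varphi(0)=1,\qquad\log\varphi(y)>\varphi'(0)\,y\ \text{ for some }y>0.\tag{S3}$$

Here $y$ is any desired positive multiple of the variable of a given parent.

Let $(g_j)$ be a sequence with $g_0>0$ that is not log-concave. There is an $N\ge2$ with $g_{N-1}^2<g_{N-2}g_N$ or with $g_{N-1}=0<g_N$. The polynomial $\sum_{j\le N} g_{N-j}y^j/(j!\,g_N)$ then satisfies (S3). In the first case, its logarithm is strictly convex at zero. In the second, it is non-constant with derivative zero there.

If $h$ is not log-concave, a cell of size $N$ therefore suffices. If $f$ is not log-concave, take the corresponding $N$ and attach to the cell an auxiliary parent of weight $B$, connected to nothing else. Applying $\mathcal E$ to this parent replaces $\tilde h$ by its convolution $g$ with $(B^j\tilde f_j)$. As $B\to\infty$, we have $B^{-j}g_j\to\tilde f_j$. Condition (S3) is open and invariant under rescaling $y$, so a large fixed $B$ proves the claim.

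By (S3), the function $y^{-1}\log\varphi(y)$ attains its supremum on a compact subset of $(0,\infty)$. Rescale $y$ so that the smallest maximizer is 1, and put $\alpha=\log\varphi(1)$. Then

$$D(y):=\alpha y-\log\varphi(y)\ge0\ \text{ for }y\ge0,\qquad D>0\ \text{ on }(0,1),\qquad\frac{\varphi'(1)}{\varphi(1)}=\alpha.$$

**Step 2: the network.** Fix $\lambda\ge\max(10,12/\delta)$ and $\eta=e^{-\lambda}/3$. Choose a positive integer $R$ with $R\,D(y)\ge\lambda$ on $[\eta,1-1/\lambda]$.

Let $\rho<\infty$ be the radius of convergence of $F$. Then $\tilde f_j\rho^j\le e^{o(j)}$, and $\tilde f_j\rho^j=e^{o(j)}$ along an infinite set of indices. Let $j^*$ be a large member of this set, and put

$$m=\lfloor j^*/(\alpha R+4)\rfloor,\qquad\Lambda=(\alpha R+\lambda)m.$$

All $o(m)$ terms below refer to $j^*\to\infty$ and are uniform in $G$.

Create a parent for each vertex $v$, and write $y_v=\rho z_v/\Lambda$. Attach to it $Rm$ copies of the construction in Step 1, and $5m$ cells of size one. For each edge, attach $m$ cells of size one to both endpoints. Choose the weights so that, after $\mathcal E$ is applied to the auxiliary parents, the product in (S2) is proportional to

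$$P(y)=\prod_v\varphi(y_v)^{Rm}(1+y_v)^{5m}\prod_{uv\in E(G)}(\eta+y_u+y_v)^m.$$

Then $Z=C^nZ^*$, where $C>0$ does not depend on $G$ and

$$Z^*=\sum_{\mathbf j}\,[y^{\mathbf j}]P\cdot\prod_v\frac{j_v!\,\tilde f_{j_v}\rho^{j_v}}{\Lambda^{j_v}}.\tag{S4}$$

**Step 3: upper bound.** In (S4), all $j_v\le(NR+8)m$, so there are $e^{o(m)n}$ terms. In each term, use $j!\le e(j+1)(j/e)^j$ and evaluate the monomial at $y_v=j_v/\Lambda$. This gives

$$Z^*\le e^{o(m)n}\sup_{y\ge0}P(y)\,e^{-\Lambda\sum_vy_v}.$$

For a given $y$, call $v$ *low* if $y_v\le\eta$, and let $\nu$ count the edges with two low endpoints. On these edges, $\log(\eta+y_u+y_v)\le-\lambda$. On all others, it is at most $y_u+y_v$. Since $G$ is cubic and $\log(1+y)\le y$,

$$\log P(y)-\Lambda\sum_vy_v\le-m\sum_v\big\{R\,D(y_v)+(\lambda-8)y_v\big\}-\lambda m\nu.$$

The term in braces is non-negative. It is at least $\lambda$ for $\eta<y_v\le1-1/\lambda$, and at least $\lambda-9$ for larger $y_v$. The vertices that are not low, together with one endpoint of each of the $\nu$ edges, form a vertex cover. Hence

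$$\log Z^*\le-(\lambda-9)\,m\,\mathrm{vc}(G)+o(m)n.$$

**Step 4: lower bound.** The distribution with generating function $(\varphi(y)/\varphi(1))^{Rm}$ has mean $\alpha Rm$, variance $O(m)$ and $O(m)$ support points. By Chebyshev's inequality, there is a $j_0=\alpha Rm+O(\sqrt m)$ with

$$[y^{j_0}]\,\varphi(y)^{Rm}\ge e^{\alpha Rm-o(m)}.$$

Take a smallest vertex cover and assign each edge to an endpoint in it. Let $d_v\le3$ be the number of edges assigned to $v$. In (S4), keep only the term with $j_v=j^*$ on the cover and $j_v=0$ elsewhere.

For a vertex of the cover, take degree $j_0$ from $\varphi^{Rm}$ and degree $d_vm$ from its assigned edges. The remaining degree is $(4-d_v)m+O(\sqrt m)$. For large $m$ it lies in $[0,5m]$, so $(1+y_v)^{5m}$ supplies it with a coefficient of at least one.

Since $j!/\Lambda^j\ge e^{-\Lambda}$, each vertex of the cover contributes a factor of at least $e^{\alpha Rm-\Lambda-o(m)}$. The other vertices contribute 1. Thus

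$$\log Z^*\ge-\lambda m\,\mathrm{vc}(G)-o(m)n.$$

**Step 5: conclusion.** Fix $j^*$ so large that both $o(m)$ terms are at most $m$. Then

$$\big|\log Z^*+\lambda m\,\mathrm{vc}(G)\big|\le10mn.$$

All parameters are now independent of $G$. Moreover, $|x|=O(n)$ and all counts are at most $N$. Choose $c>0$ with $2c|x|\le mn$, and fix a rational number within $m$ of $\log C$. An approximation of $\mathcal L$ within a factor $e^{c|x|}$ then determines $\mathrm{vc}(G)$ within $12n/\lambda\le\delta n$. ∎

Corollary 1 follows from Propositions 3 and 4. In the hard case an FPRAS would give NP $\subseteq$ BPP, which implies NP = RP.

### C.4 Negative binomial imports, Proposition 5

Put $r=1/\psi\le1$. For some $\vartheta\in(0,1)$, we have $\tilde h_j=\vartheta^jc_j$ with $c_j=\binom{j+r-1}{j}$. Thus $c_0=1$ and $r/3\le c_j\le r$ for $j=1,2,3$.

Create a cell of size 3 for each vertex of $G$. For each edge, create a parent with weight $\vartheta f_0/f_1$ to both endpoints. Each parent infects one of its endpoints or neither, so

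$$Z=\vartheta^{3n}\sum\prod_vc_{3-d_v},$$

where the sum runs over these $3^{3n/2}$ choices and $d_v$ counts the parents that infect $v$.

Adjacent vertices cannot both have $d_v=3$. The vertices with $d_v<3$ therefore form a cover, and every term is at most $r^{\mathrm{vc}(G)}$. Conversely, the vertices outside a smallest cover can all have $d_v=3$ simultaneously, which gives a term of at least $(r/3)^{\mathrm{vc}(G)}$. Hence

$$\big|\log Z-3n\log\vartheta+\mathrm{vc}(G)\log\psi\big|\le2n.$$

Here $|x|=9n/2$. With $c=1/5$, an approximation of $\mathcal L$ within a factor $e^{c|x|}$ determines $\mathrm{vc}(G)$ within $5n/\log\psi$. Taking $\psi_0=e^{5/\delta}$ completes the proof. ∎
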